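# Finite Time Analysis of Linear Q-learning with Multi-timescale Target Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Target networks are the standard remedy for the instability of off-policy Q-learning with function approximation. Even with linear features, it has remained unclear which problems they can stabilize without regularization, projection or truncation. We answer this question for targets that are convex combinations of past iterates. Stability can be achieved for every reward and every basis of the feature space if and only if the projected Bellman equation has a unique solution for every reward and every discount factor up to the given one. No contraction property is needed. Our scheme combines $K$ moving averages with geometrically decreasing rates, and its mean squared error is $O(1/k)$ under Markovian sampling. A tuning-free version converges on the same class of problems. We also show that $K$ must grow linearly, and the burn-in time exponentially, with a resolvent bound of the problem, as they do in our scheme.

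**Keywords:** Q-learning, target networks, deadly triad, stochastic approximation, Markovian noise

## 1 Introduction

Q-learning (Watkins and Dayan, 1992) has been a basic tool of reinforcement learning for more than three decades. It was soon found that bootstrapping, off-policy data and function approximation can together cause divergence (Baird, 1995; Tsitsiklis and Van Roy, 1997). The usual response is to bootstrap from a *target network*, which is a delayed copy (Mnih et al., 2015) or a moving average (Lillicrap et al., 2016) of the learned parameter. With linear features, these methods read

$$
w_{k+1}=w_k+\alpha_kH(w_k,\bar\theta_k,X_{k+1}),\qquad \bar\theta_k=\sum_{i=0}^k\omega_{k,i}\,w_i, \tag{1}
$$

$$
H(w,\theta,x):=\phi(x)\Big\{r(x)+\gamma\max_{\psi\in\Psi(x)}\psi^\top\theta-\phi(x)^\top w\Big\}.
$$

Here $x=(s,a,s')$ is a transition from a finite set $\mathsf X$, $\phi(x)\in\mathbb R^d$ is the feature vector of $(s,a)$, $r(x)$ is the reward, and $\gamma\in(0,1)$ is the discount factor. In *control*, the finite set $\Psi(x)$ contains the features of the actions available at $s'$. In *prediction*, it contains one vector, the expected next feature under the evaluated policy.

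We call (1) a *target scheme* if the step sizes $\alpha_k\in[0,1]$ and the probability vectors $(\omega_{k,i})_{i\le k}$ are deterministic. This class includes plain Q-learning, periodic copies, moving averages, and averages of several old networks (Anschel et al., 2017).

Our goal is to determine which problems target schemes can solve. In control, the classical guarantees rest on a contraction property of the projected Bellman operator (Gordon, 1995; Melo et al., 2008). Guarantees for general features modify the algorithm. Zhang et al. (2021) add projections and a ridge penalty, which moves the limit. Chen et al. (2023) add truncation and obtain a bound with an approximation error that does not vanish. In prediction, a single target network has been studied in detail (Lee and He, 2019; Piché et al., 2021; Asadi et al., 2023; Fellows et al., 2023; Che et al., 2024; Wu et al., 2025). These works concern particular update rules. They leave open which failures are due to the rule and which are shared by all target schemes.

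**Contributions.**

- *Convergence without Contraction* – We give a target scheme that converges globally whenever no greedy policy has a projected transition matrix with an eigenvalue in $[1,\infty)$. The mean squared error is $O(1/k)$ under Markovian sampling (Theorem 1). The condition concerns each policy separately.
- *A Tuning-free Scheme* – One fixed schedule converges on all these problems. If the greedy actions at the solution are unique, its averaged iterate has the asymptotic covariance of the least-squares estimator (Theorem 2).
- *Matching Limits* – The eigenvalue condition is necessary for any guarantee that holds in all bases of the feature space (Theorem 3 and Corollary 1). The number of networks that we use, and the logarithm of our burn-in time, have the optimal order (Theorem 4).

Section 2 presents the scheme and its guarantees, and Section 3 outlines the analysis. Section 4 gives the converse results and Section 5 gives examples. Complete proofs are in the appendices.

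**Notations.** We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. For a random vector $Z$, we set $\|Z\|_{L^p}=(\mathbb E\|Z\|^p)^{1/p}$. The initial point $w_0$ is deterministic, and $\mathcal F_k=\sigma(X_0,\dots,X_k)$.

## 2 Q-learning with Multi-timescale Target Networks

The first assumption covers both a single trajectory and independent draws from a fixed data set.

**A1.** *$(X_k)_{k\ge0}$ is an irreducible Markov chain on $\mathsf X$ with kernel $P$, stationary law $\nu$ and arbitrary initial law. All vectors $\phi(x)$ and $\psi\in\Psi(x)$ have norm at most one. The matrix $C:=\mathbb E_\nu[\phi\phi^\top]$ has smallest eigenvalue $\mu>0$.*

Let $\tau\ge1$ be the largest absolute row sum of $Z:=(I-P+\mathbf 1\nu)^{-1}$. It plays the role of a mixing time and equals one for i.i.d. samples.

The mean field is $\mathbb E_\nu H(w,\theta,\cdot)=C(F(\theta)-w)$, where

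$$
F(\theta):=b+F_0(\theta),\qquad b:=C^{-1}\mathbb E_\nu[\phi r],\qquad F_0(\theta):=\gamma C^{-1}\mathbb E_\nu\Big[\phi\max_{\psi\in\Psi}\psi^\top\theta\Big].
$$

We wish to solve the *projected Bellman equation*

$$
\theta^\star=F(\theta^\star). \tag{2}
$$

A policy $\pi$ selects a vector $\pi(x)\in\Psi(x)$ for each $x$. Let $\mathcal K_\pi$ be the closed polyhedral cone of those $\theta$ for which $\pi(x)$ maximizes $\psi^\top\theta$ over $\Psi(x)$ for every $x$. Let $\Pi$ be the set of policies whose cone has nonempty interior. The union of these cones is closed and dense, so it is all of $\mathbb R^d$. On $\mathcal K_\pi$ we have

$$
F_0(\theta)=M_\pi\theta,\qquad M_\pi:=\gamma C^{-1}\mathbb E_\nu[\phi\,\pi^\top].
$$

In prediction there is a single matrix $M$, and its cone is $\mathbb R^d$.

**A2.** *No matrix $M_\pi$ with $\pi\in\Pi$ has an eigenvalue in the real half-line $[1,\infty)$.*

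Eigenvalues with arbitrarily large modulus or real part are allowed. A change of basis of the features replaces each $M_\pi$ by a similar matrix, so A2 does not depend on the basis. Under A2, the resolvent bound

$$
\Lambda:=\max_{\pi\in\Pi}\ \max_{s\in[0,1]}\big\|M_\pi(I-sM_\pi)^{-1}\big\|
$$

is finite, and (2) has a unique solution (Lemma 1). We set $\sigma:=\max_x\|H(\theta^\star,\theta^\star,x)\|$.

Our scheme keeps $K$ target networks, all started at $w_0$, and bootstraps from their mean:

$$
\begin{aligned}
w_{k+1}&=w_k+\alpha_kH(w_k,\bar\theta_k,X_{k+1}),\qquad \bar\theta_k=\frac1K\sum_{j=1}^K\theta^j_k,\\
\theta^j_{k+1}&=\theta^j_k+\alpha_k\eta_j\,(w_k-\theta^j_k),\qquad \eta_j:=\eta\,4^{-j}.
\end{aligned} \tag{3}
$$

This is a target scheme with $O(Kd)$ memory.

**Tuned Parameters.** We first suppose that bounds on $\Lambda$, $\mu$ and $\tau$ are available.

**A3.** *We have $K\ge\max\{1,8\Lambda\}$ and $0<\eta\le\mu$. With $a:=\eta4^{-K-1}$, the step sizes are positive and satisfy*

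$$
\alpha_0\le \frac{a^4}{(60\tau)^2},\qquad 0\le\alpha_k-\alpha_{k+1}\le\frac a8\,\alpha_k^2 .
$$

Small constant steps satisfy these inequalities. So does $\alpha_k=8/(a(k+k_0))$ for large $k_0$. Let $R_k$ be the largest distance from $\theta^\star$ among $w_k,\theta_k^1,\dots,\theta_k^K$.

**Theorem 1.** *Assume A1–A3. For every reward, every $w_0$ and every $k\ge0$, the scheme (3) satisfies*

$$
\mathbb E\|w_k-\theta^\star\|^2\le\|R_k\|_{L^4}^2\le\frac{6(3+2\Lambda)^2}{a}\prod_{l=0}^{k-1}\Big(1-\frac{a\alpha_l}4\Big)\|w_0-\theta^\star\|^2+\frac{(150\tau)^2}{a^4}\,\sigma^2\alpha_k . \tag{4}
$$

**Tuning-free Parameters.** Divide time into epochs $m=1,2,\dots$ of length $2^m$. At the start of epoch $m$, set all target networks equal to the current $w$. Then run (3) with

$$
K=\lceil\sqrt m\,\rceil,\qquad \eta=1/m,\qquad \alpha_k=2^{-2m/3}. \tag{5}
$$

This is again a target scheme, and it uses no knowledge of the problem.

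**Theorem 2.** *Assume A1–A2 and use the schedule (5). Then $w_k\to\theta^\star$ almost surely. For every $\varepsilon>0$ there is a constant $c$, depending only on $\varepsilon,\Lambda,\mu,\tau$, such that for all $k\ge1$,*

$$
\mathbb E\|w_k-\theta^\star\|^2\le c\,\big\{k^{-2}\|w_0-\theta^\star\|^2+k^{-2/3+\varepsilon}\sigma^2\big\}. \tag{6}
$$

*Suppose also that $\psi^\top\theta^\star$ has a unique maximizer $\pi^\star(x)$ in each $\Psi(x)$, as is always the case in prediction. With $A:=C(I-M_{\pi^\star})$ and $S_n:=\sum_{k=1}^nH(\theta^\star,\theta^\star,X_k)$,*

$$
\Big\|\frac1n\sum_{k=0}^{n-1}w_k-\theta^\star-\frac1nA^{-1}S_n\Big\|_{L^2}\le n^{-2/3+o(1)}. \tag{7}
$$

**Convergence Rate of the Scheme.** With $\alpha_k=8/(a(k+k_0))$, the first term of (4) is $O(1/k^2)$ and the second is $O(1/k)$. This holds even if the greedy action at $\theta^\star$ is not unique. The constants are exponential in $\Lambda$.

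Under the hypothesis of (7), this cost affects only lower-order terms. The averaged iterate has mean squared error

$$
\frac{\operatorname{Tr}(A^{-1}\Sigma A^{-\top})+o(1)}{n},\qquad \Sigma:=\lim_n \frac1n\,\mathbb E[S_nS_n^\top].
$$

The matrix $A^{-1}\Sigma A^{-\top}$ is the asymptotic covariance of the estimator that solves the empirical version of (2), which in prediction is LSTD.

**Comparison to Related Works.** In prediction with $I-M$ invertible, periodic copies with exact regression converge if and only if the spectrum of $M$ lies in the open unit disc; see Wu et al. (2025). One slow moving average gives a linear two-timescale recursion. The Hurwitz condition for this recursion (Konda and Tsitsiklis, 2004; Kaledin et al., 2020) places the spectrum in the half-plane $\operatorname{Re}\lambda<1$. Theorem 1 extends the admissible region to $\mathbb C\setminus[1,\infty)$.

In control, if $F$ is a contraction in some norm, then every $M_\pi$ has spectral radius below one, so A2 holds. This includes the covariance condition of Melo et al. (2008). Unlike a contraction condition, A2 asks for no norm or Lyapunov function shared by the policies.

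Gradient-correction methods lie outside the class (1). In prediction they need only that $I-M$ be invertible (Sutton et al., 2009). In control they seek stationary points of a nonconvex objective (Maei et al., 2010).

For noise-free *linear* equations the slit plane is classical. It is the region in which the geometric series is Mittag-Leffler summable (Hardy, 1949). Long memory enlarges stability regions in semi-iterative methods (Eiermann et al., 1985) and in fractional-order systems (Matignon, 1996). Delayed feedback control uses averages of past states for local stabilization (Dmitrishin and Khamitova, 2013), and real multipliers above one are a known obstruction there (Ushio, 1996). Our results show that the same region governs the global convergence of the nonlinear, sampled recursion (1).

## 3 Convergence Analysis

Suppose that the slowest $K-j$ networks are frozen, and that $w,\theta^1,\dots,\theta^j$ settle at a common value $y$. Then $y=F(sy+c)$, where $s=j/K$ and $c$ is fixed. This is a projected Bellman equation with discount $s\gamma$. Each further network therefore raises the effective discount by $\gamma/K$. The next lemma shows that all these equations are well posed.

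**Lemma 1.** *Assume A1–A2 and let $s\in[0,1]$. The map $\theta\mapsto\theta-sF_0(\theta)$ is a bijection of $\mathbb R^d$. For each $c\in\mathbb R^d$, the equation $y=F(sy+c)$ has a unique solution $Y_s(c)$, and $Y_s$ is $\Lambda$-Lipschitz.*

The proof, in Appendix A, is a degree argument of a type familiar for piecewise linear maps (Scholtes, 2012). Reaching $s=1$ through small nested contractions is the method of continuity, used constructively for monotone equations by Gaponenko (1986). In (3), all levels run at once.

We measure each variable from the equilibrium determined by the slower ones and keep one inequality per timescale. Konda and Tsitsiklis (2004) and Kaledin et al. (2020) do this for linear recursions with two timescales. Given vectors $\hat w,\theta^1,\dots,\theta^K$, define

$$
y^j:=Y_{j/K}\Big(\frac1K\sum_{i>j}\theta^i\Big)\quad(0\le j\le K),\qquad e^0:=\hat w-y^0,\qquad e^j:=\theta^j-y^j\quad(j\ge1),
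$$

$$
V:=\max\Big\{2\|e^0\|,\ \max_{1\le j\le K}2^{-j}\|e^j\|\Big\}.
$$

**Observation 1.** *Let $K\ge8\Lambda$. Then $y^0=F(\bar\theta)$ and $y^K=\theta^\star$. For $1\le j\le K$,*

$$
\|y^{j-1}-y^j\|\le\tfrac18\|e^j\|,\qquad \|\hat w-y^j\|\le2^{j-1}V,\qquad\|\theta^j-\theta^\star\|\le2^KV. \tag{8}
$$

### 3.1 Proof Outline of Theorem 1

Set $B_k:=\sigma+2R_k$, which bounds $\|H(w_k,\bar\theta_k,x)\|$ for all $x$.

**Step 1: Removing the noise.** The function $V$ is not smooth, so we subtract the noise before applying it. We split the noise with the Poisson equation, as in Kaledin et al. (2020). Its martingale part is collected in an auxiliary sequence, a device also used by Bravo and Cominetti (2024).

**Proposition 1.** *Assume A1–A3. There are random vectors $\xi_k,u_k,\zeta_k$, with $\xi_0=0$, such that $\hat w_k:=w_k-u_k$ satisfies*

$$
\begin{aligned}
\hat w_{k+1}&=\hat w_k+\alpha_kC\big(F(\bar\theta_k)-\hat w_k\big)+\alpha_k\zeta_k,\\
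\theta^j_{k+1}&=\theta^j_k+\alpha_k\eta_j(\hat w_k+u_k-\theta^j_k).
\end{aligned} \tag{9}
$$

*Moreover, $\|u_k\|\le\|\xi_k\|+\tau\alpha_kB_k$, $\|\zeta_k\|\le4\tau\alpha_kB_k$, and*

$$
\|\xi_{k+1}\|_{L^4}^2\le(1-a\alpha_k)\|\xi_k\|_{L^4}^2+16\tau^2\alpha_k^2\|B_k\|_{L^4}^2 . \tag{10}
$$

**Step 2: Bounding $V_k$.** Let $V_k$ be the value of $V$ at $(\hat w_k,\theta^1_k,\dots,\theta^K_k)$. The weights in $V$ allow the errors to double from one level to the next, which makes the influence of the faster levels summable. The rates fall by a factor of four, which makes the influence of the slower levels summable. A fixed ratio between timescales is therefore enough for every $K$.

**Proposition 2.** *Assume A1–A2, $K\ge8\Lambda$, $0<\eta\le\mu$ and $\alpha_k\in[0,1]$. Every sequence obeying (9) satisfies*

$$
V_{k+1}\le(1-a\alpha_k)V_k+\alpha_k\big(\|u_k\|+2\|\zeta_k\|\big). \tag{11}
$$

**Step 3: Bounding $R_k$.** The size of the noise depends on the iterates through $B_k$. We combine (10) and (11) to close the recursion, without assuming that the iterates are bounded.

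**Proposition 3.** *Assume A1–A3, and let $U_k:=\|V_k\|_{L^4}^2+4a^{-2}\|\xi_k\|_{L^4}^2$. Then*

$$
U_{k+1}\le\Big(1-\frac{a\alpha_k}{4}\Big)U_k+\frac{900\tau^2}{a^2}\sigma^2\alpha_k^2,\qquad \|R_k\|_{L^4}^2\le\frac3aU_k+12\tau^2\sigma^2\alpha_k^2 . \tag{12}
$$

Solving this recursion gives (4).

### 3.2 Proof Outline of Theorem 2

In epoch $m$ we have $a=2^{-o(m)}$, whereas the step size is $2^{-2m/3}$. Hence A3 holds in all but finitely many epochs, and applying Theorem 1 in each of them gives (6).

For (7), we sum the recursions over an epoch, as in Polyak and Juditsky (1992). The sums of $w_k-\theta^j_k$ telescope, so the target networks have no effect on the leading term.

## 4 Tightness of the Condition and of the Bounds

Call the features *whitened* if $C=\mu I$. Every feature space has such a basis. Given $\mu$ and a target scheme, define polynomials by

$$
p_0=1,\qquad p_{k+1}(\lambda)=(1-\mu\alpha_k)\,p_k(\lambda)+\mu\alpha_k\lambda\sum_{i\le k}\omega_{k,i}\,p_i(\lambda). \tag{13}
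$$

By induction, $p_k$ has degree at most $k$, and its coefficients are nonnegative and sum to one.

**Theorem 3.** *Assume A1, with whitened features and i.i.d. samples. Suppose that $M_\pi v=\lambda v$ for some $\pi\in\Pi$, some real $\lambda\ge1$ and some unit vector $v$. Then there are a reward, a point $\theta^\circ$ with $H(\theta^\circ,\theta^\circ,\cdot)=0$, and $\epsilon_0>0$ with the following property. For every target scheme, every $k$, and $w_0=\theta^\circ+\epsilon v$ with $0<\epsilon\le3^{-k}\epsilon_0$,*

$$
\mathbb Ew_k-\theta^\circ=p_k(\lambda)\,(w_0-\theta^\circ),\qquad p_k(\lambda)\ge1 .
$$

*In prediction this holds for every $\epsilon>0$. If $\lambda>1$ and $p_k(\lambda')\to0$ for some $\lambda'\in(0,1)$, then $p_k(\lambda)\to\infty$.*

We say that a scheme *stabilizes* a problem if there are a solution $\theta^\star$ of (2) and a sequence $\rho_k\to0$ such that

$$
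\mathbb E\|w_k-\theta^\star\|^2\le\rho_k\big(\|w_0-\theta^\star\|^2+\sigma^2\big)\quad\text{for all }w_0\text{ and }k .
$$

Fix $\nu$, $\gamma$ and the feature space. An *instance* is a choice of reward, basis and Markov chain that satisfies A1.

**Corollary 1.** *The following are equivalent.*

1. *A2 holds.*
2. *The projected Bellman equation has exactly one solution for every reward and every discount factor in $[0,\gamma]$.*
3. *Every instance is stabilized by some target scheme, which may depend on the instance.*
4. *The schedule (5) stabilizes every instance.*

The quantifier over bases is needed, because a special basis can help. In prediction, take

$$
M=\begin{pmatrix}0&3\\-2&5\end{pmatrix},\qquad C\propto\operatorname{diag}(5,1).
$$

The eigenvalues of $M$ are $2$ and $3$. Yet $C(I-M)$ has positive trace and determinant, so plain TD with small steps is stable in this basis.

No such qualification is needed for exact fitted Q-iteration, $w_{k+1}=F(\bar\theta_k)$. The proofs of Proposition 2 and Theorem 3 apply to it with $C$ replaced by $I$ and $\alpha_k=1$.

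We turn to the cost. A target scheme is *time-invariant with $K$ networks* if it has a constant positive step size, and $\bar\theta_k$ is a fixed convex combination of $w_k$ and $K$ moving averages. These averages start at $w_0$ and have constant rates in $(0,1]$.

**Theorem 4.** *Let $\Lambda_0\ge5$. Consider prediction problems with $d=2$, whitened features, i.i.d. samples, zero reward and $\Lambda\le\Lambda_0$, and let $w_0\neq0$.*

*(a) For every target scheme and every $k$ with $k+1\le0.3\,e^{\Lambda_0/5}$, there is such a problem with $\mu=1/72$ on which $\|\mathbb Ew_k-\theta^\star\|>\frac12\|w_0-\theta^\star\|$.*

*(b) For every time-invariant scheme with $K<\Lambda_0/4-1$ networks, there is such a problem with $\mu=1/(8\Lambda_0^2)$ on which $\mathbb Ew_k$ is unbounded.*

On each of these two families, Theorem 1 gives one time-invariant scheme with $\lceil8\Lambda_0\rceil$ networks that halves the error in $e^{O(\Lambda_0)}$ steps. The required number of networks is thus $\Theta(\Lambda_0)$, and the required time is $e^{\Theta(\Lambda_0)}$.

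## 5 Examples, Conclusions

**Prediction.** Take whitened features and let $M$ have eigenvalues $\lambda=2\pm i$, as in Appendix C. Use a constant step $\alpha$ and set $q=\mu\alpha$.

With a periodic copy, each period multiplies the mean error by $1+c(\lambda-1)$ for some $c\in(0,1]$. This factor has modulus above one.

With one moving average of rate $\beta$, the mean dynamics have eigenvalues $1+s_1$ and $1+s_2$, where $s_1+s_2=-(q+\beta)$ and $s_1s_2=-q\beta(\lambda-1)$. The sum is real and the product has negative real part, so one $s_i$ has positive real part.

Both rules are therefore unstable for every choice of their constant parameters. Here $\Lambda=5$, and (3) converges with $K=40$.

**Control.** Let $\gamma=1/2$ and take two equally likely transitions with zero reward and

$$
\phi(1)=(-\tfrac16,0),\quad\Psi(1)=\{\tfrac13(1.8,\,0.9),\ \tfrac13(0.5,\,0.9)\},\quad \phi(2)=(0,\tfrac16),\quad\Psi(2)=\{(\tfrac13,0)\}.
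$$

Then

$$
F(\theta)=\big(-\max\{1.8\theta_1,0.5\theta_1\}-0.9\theta_2,\ \theta_1\big).
$$

Both matrices $M_\pi$ have spectral radius $\sqrt{0.9}$, so fitted evaluation converges for each policy. However, $F$ maps

$$
(1,0)\mapsto(-1.8,1)\mapsto(0,-1.8)\mapsto(1.62,0).
$$

Hence fitted Q-iteration diverges, and $F$ is not a contraction in any norm. Assumption A2 holds, so Theorems 1 and 2 apply.

**Conclusions.** Target networks can stabilize linear Q-learning in every basis exactly when the projected Bellman equation stays well posed as the discount factor is raised from zero. One fixed schedule covers this whole class. We have not optimized the powers of $1/a$ in (4). Behavior policies that depend on the iterate, and nonlinear function classes, remain to be studied.

## Appendix A. Proofs of Lemma 1 and Observation 1

We use the Brouwer degree $\deg(G,\mathcal U,y)$ (Deimling, 1985, Chapter 1). It is defined for continuous $G$, bounded open $\mathcal U$ and $y\notin G(\partial\mathcal U)$, and has the following properties.

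- It equals one for the identity map when $y\in\mathcal U$.
- It is locally constant in $y$, and invariant under homotopies that avoid $y$ on $\partial\mathcal U$.
- It is additive over disjoint open subsets that together contain all preimages of $y$.
- If $G$ is $C^1$ with nonsingular derivative near each preimage of $y$, it is the sum of the signs of the Jacobian determinants at those points.

**Proof of Lemma 1.** Let $G_s(\theta)=\theta-sF_0(\theta)$, which equals $(I-sM_\pi)\theta$ on $\mathcal K_\pi$. By A2, $\det(I-sM_\pi)$ does not vanish for $s\in[0,1]$, so it is positive there. By compactness, $\|G_s(\theta)\|\ge c_0\|\theta\|$ for some $c_0>0$ independent of $s$.

Fix $s$ and $y$. The homotopy $(G_t)_{0\le t\le s}$ shows that $\deg(G_s,\mathcal B,y)=1$ for every large ball $\mathcal B$ centered at zero. Thus $y$ has a preimage. It has finitely many, since each cone contains at most one.

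Call a point *generic* if it is not the image of a boundary point of any cone $\mathcal K_\pi$, $\pi\in\Pi$. The nongeneric points lie in a finite union of hyperplanes. Near each preimage of a generic point, $G_s$ is linear with positive determinant. The degree at a generic point therefore counts its preimages.

Let $\theta$ be a preimage of $y$, and let $\mathcal U$ be a small ball around $\theta$ whose closure contains no other preimage. The point $\theta$ lies in a convex cone with nonempty interior on which $G_s$ is an invertible linear map. Hence $G_s(\mathcal U)$ contains generic points arbitrarily close to $y$, and so $\deg(G_s,\mathcal U,y)\ge1$. These local degrees sum to one, so $y$ has exactly one preimage.

Next, substitute $\theta=sy+c$. We find that $y=F(sy+c)$ if and only if $y=b+F_0(G_s^{-1}(c+sb))$, which defines $Y_s$. The closed convex cones $G_s(\mathcal K_\pi)$ cover $\mathbb R^d$. On each of them, $F_0\circ G_s^{-1}$ is linear with matrix $M_\pi(I-sM_\pi)^{-1}$. Any segment splits into finitely many pieces that each lie in one such cone, so $Y_s$ is $\Lambda$-Lipschitz. ∎

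**Proof of Observation 1.** The values of $y^0$ and $y^K$ follow from the definition of $Y_s$. Let $c=K^{-1}\sum_{i>j}\theta^i$ and $s=(j-1)/K$. The equation that defines $y^j$ can be written as $y^j=F(sy^j+c+y^j/K)$. Therefore

$$
y^j=Y_s(c+y^j/K),\qquad y^{j-1}=Y_s(c+\theta^j/K),
$$

and $\|y^{j-1}-y^j\|\le(\Lambda/K)\|e^j\|\le\|e^j\|/8$. Summing these increments gives

$$
\|\hat w-y^j\|\le\frac V2+\frac V8\sum_{i=1}^j2^i=\frac{1+2^j}{4}\,V\le2^{j-1}V,
$$

$$
\|\theta^j-\theta^\star\|\le2^jV+\frac V8\sum_{i=j+1}^K2^i=\frac{3\cdot2^j+2^K}{4}\,V\le2^KV.
$$

∎

## Appendix B. Detailed Proofs for Section 3

By A1, $\mu I\preceq C\preceq I$ and

$$
\|H(w,\theta,x)-H(w',\theta',x)\|\le\|w-w'\|+\|\theta-\theta'\| . \tag{14}
$$

In particular, one step of (3) moves each of $w_k$ and $\bar\theta_k$ by at most $\alpha_kB_k$. Under A3 we also have

$$
a\le\mu/16,\qquad 4^K\le1/(4a),\qquad\tau\alpha_k\le1/4 .
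$$

### B.1 Detailed Proof of Theorem 1

**Removing the noise (Proof of Proposition 1).** For any function $f$ on $\mathsf X$, we have $Zf-PZf=f-\nu(f)$. Apply $Z$ and $P$ in the last argument of $H$, and set

$$
g_k(x):=PZH(w_k,\bar\theta_k,x),\qquad D_{k+1}:=ZH(w_k,\bar\theta_k,X_{k+1})-g_k(X_k).
$$

Then $\mathbb E[D_{k+1}\mid\mathcal F_k]=0$ and

$$
H(w_k,\bar\theta_k,X_{k+1})=C\big(F(\bar\theta_k)-w_k\big)+D_{k+1}+g_k(X_k)-g_k(X_{k+1}). \tag{15}
$$

By (14) and the definition of $\tau$, for every $x$,

$$
\|g_k(x)\|\le\tau B_k,\qquad\|D_{k+1}\|\le2\tau B_k,\qquad\|g_{k+1}(x)-g_k(x)\|\le2\tau\alpha_kB_k. \tag{16}
$$

Define

$$
\xi_{k+1}:=(I-\alpha_kC)\xi_k+\alpha_kD_{k+1},\qquad u_k:=\xi_k-\alpha_kg_k(X_k).
$$

Substituting (15) into (3) gives (9) with

$$
\alpha_k\zeta_k=\alpha_k^2Cg_k(X_k)+\alpha_{k+1}(g_{k+1}-g_k)(X_{k+1})-(\alpha_k-\alpha_{k+1})\,g_k(X_{k+1}).
$$

By (16) and A3, the three terms have norms at most $1$, $2$ and $1$ times $\tau\alpha_k^2B_k$. This proves the bound on $\zeta_k$, and the bound on $u_k$ follows from (16). Finally, (10) follows from Lemma 2 in Appendix D, the bound on $D_{k+1}$, and $\|I-\alpha_kC\|\le1-a\alpha_k$. ∎

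**Bounding $V_k$ (Proof of Proposition 2).** Drop the index $k$, mark time $k+1$ with a plus sign, and let $\eta_0=\eta$. By (8),

$$
\|\hat w-\theta^i\|\le\|\hat w-y^i\|+\|e^i\|\le\tfrac32\,2^iV .
$$

We also have $\sum_{i>j}\eta_i2^i\le\eta_j2^j$ and $\sum_{i>j}\eta_i\le\eta_j/3$. Lemma 1 therefore gives, for $0\le j\le K$,

$$
\|y^j_+-y^j\|\le\frac18\sum_{i>j}\alpha\eta_i\Big(\frac32\,2^iV+\|u\|\Big)\le\alpha\eta_j\Big(\frac3{16}\,2^jV+\frac1{24}\|u\|\Big). \tag{17}
$$

For $j\ge1$, (9) reads

$$
e^j_+=(1-\alpha\eta_j)e^j+\alpha\eta_j(\hat w-y^j+u)-(y^j_+-y^j).
$$

Using (8) and (17), we obtain

$$
2^{-j}\|e^j_+\|\le\Big(1-\alpha\eta_j+\frac12\alpha\eta_j+\frac3{16}\alpha\eta_j\Big)V+\alpha\|u\|=\Big(1-\frac5{16}\alpha\eta_j\Big)V+\alpha\|u\|.
$$

For $j=0$, we have $e^0_+=(I-\alpha C)e^0+\alpha\zeta-(y^0_+-y^0)$, so

$$
2\|e^0_+\|\le\Big(1-\alpha\mu+\frac38\alpha\eta\Big)V+\alpha\|u\|+2\alpha\|\zeta\|.
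$$

Since $\eta\le\mu$ and $a=\eta_K/4$, every coefficient of $V$ above is at most $1-a\alpha$. ∎

**Bounding $R_k$ (Proof of Proposition 3).** Write $v_k=\|V_k\|_{L^4}^2$ and $n_k=\|\xi_k\|_{L^4}^2$. By (8) and Proposition 1,

$$
R_k\le2^KV_k+\|\xi_k\|+\tau\alpha_k(\sigma+2R_k).
$$

Since $\tau\alpha_k\le1/4$, it follows that

$$
R_k\le2^{K+1}V_k+2\|\xi_k\|+2\tau\alpha_k\sigma,\qquad B_k\le2\sigma+2^{K+2}V_k+4\|\xi_k\|.
$$

Take $L^4$ norms, square, and use $4^K\le1/(4a)$. This gives the second inequality of (12), and also

$$
\|B_k\|_{L^4}^2\le12\sigma^2+\frac{12}{a}U_k. \tag{18}
$$

Next, $\|u_k\|+2\|\zeta_k\|\le\|\xi_k\|+9\tau\alpha_kB_k$. By (11) and the convexity of the squared $L^4$ norm,

$$
v_{k+1}\le(1-a\alpha_k)v_k+\frac{\alpha_k}{a}\Big(2n_k+162\tau^2\alpha_k^2\|B_k\|_{L^4}^2\Big).
$$

Add $4a^{-2}$ times (10), and note that $162a\alpha_k\le11$. We obtain

$$
U_{k+1}\le\Big(1-\frac{a\alpha_k}2\Big)U_k+\frac{75\tau^2}{a^2}\alpha_k^2\|B_k\|_{L^4}^2 .
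$$

Insert (18). By A3, $900\tau^2a^{-3}\alpha_k\le a/4$, which proves the first inequality of (12). ∎

**Completing the Proof of Theorem 1.** We have $\theta^\star=Y_s((1-s)\theta^\star)$ for all $s\in[0,1]$. At time zero, this gives $\|y^j-\theta^\star\|\le\Lambda R_0$. Hence

$$
V_0\le2(1+\Lambda)R_0+2\|u_0\|\le(3+2\Lambda)R_0+2\tau\alpha_0\sigma .
$$

Let $Q=7200\tau^2\sigma^2/a^3$. We claim that

$$
U_k\le2(3+2\Lambda)^2R_0^2\prod_{l<k}\Big(1-\frac{a\alpha_l}4\Big)+Q\alpha_k .
$$

The case $k=0$ follows from the bound on $V_0$. The induction step follows from (12), because A3 gives

$$
\Big(1-\frac{a\alpha_k}4\Big)Q\alpha_k+\frac a8Q\alpha_k^2=Q\Big(\alpha_k-\frac a8\alpha_k^2\Big)\le Q\alpha_{k+1}.
$$

The second inequality of (12) now yields (4), since $21600+12\le150^2$. ∎

### B.2 Detailed Proof of Theorem 2

Epoch $m$ starts at time $k_m=2^m-2$, and its value of $a$ is

$$
a_m=4^{-\lceil\sqrt m\rceil-1}/m=2^{-o(m)}.
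$$

There is an $m_0$, depending only on $\Lambda,\mu,\tau$, such that for all $m\ge m_0$ assumption A3 holds and

$$
\frac{6(3+2\Lambda)^2}{a_m}\exp\Big(-\frac{a_m2^{m/3}}{4}\Big)\le\frac18 .
$$

Let $\varrho_m=\|w_{k_m}-\theta^\star\|_{L^4}^2$. We always have $R_{k+1}\le3R_k+\sigma$, and resetting the targets does not increase $R_k$. Thus $\varrho_{m_0}\le c(R_0^2+\sigma^2)$.

For $m\ge m_0$, apply Theorem 1 conditionally on $\mathcal F_{k_m}$, and take the $L^2$ norm of both sides of (4). This gives

$$
\varrho_{m+1}\le\varrho_m/8+2^{-2m/3+o(m)}\sigma^2 .
$$

Iterate this inequality, and apply (4) once more inside the epoch. We find

$$
\|R_k\|_{L^4}^2\le2^{o(m)}\big(8^{-m}R_0^2+2^{-2m/3}\sigma^2\big),\qquad k_m\le k\le k_{m+1}, \tag{19}
$$

where the targets at time $k_{m+1}$ are taken before the reset. The $o(m)$ terms depend only on $\Lambda,\mu,\tau$. This proves (6). It also gives $\sum_k\mathbb E\|w_k-\theta^\star\|^4<\infty$, and hence almost sure convergence.

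For (7), let $N=2^m$ and let all sums run over an initial segment of epoch $m$. Write $\approx$ for equality up to a term of $L^2$ norm at most $N^{1/3+o(1)}$, uniformly in the segment. The step size is $\alpha=N^{-2/3}$, and (19) gives $\|R_k\|_{L^4}\le N^{-1/3+o(1)}$. We make four estimates.

1. Summing (3) and dividing by $\alpha$ or by $\alpha\eta_j$ shows that
$$\sum H(w_k,\bar\theta_k,X_{k+1})\approx0,\qquad\sum(w_k-\bar\theta_k)\approx0 .$$

2. The point $\theta^\star$ is interior to $\mathcal K_{\pi^\star}$, so $\pi^\star\in\Pi$ and $A$ is invertible. The map $F$ is Lipschitz, and it is affine near $\theta^\star$. Hence $\|F(\theta)-\theta^\star-M_{\pi^\star}(\theta-\theta^\star)\|\le c\|\theta-\theta^\star\|^2$ for all $\theta$. Since $\sum\|R_k\|_{L^4}^2\le N^{1/3+o(1)}$, estimate 1 gives
$$\sum C\big(F(\bar\theta_k)-w_k\big)\approx-A\sum(w_k-\theta^\star).$$

3. By (16) and summation by parts, $\sum\{g_k(X_k)-g_k(X_{k+1})\}$ has $L^2$ norm $O(1+N\alpha)$. It is therefore $\approx0$.

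4. Define $D^\star_{k+1}$ as $D_{k+1}$ with $(\theta^\star,\theta^\star)$ in place of $(w_k,\bar\theta_k)$. The differences $D_{k+1}-D^\star_{k+1}$ are martingale increments bounded by $4\tau R_k$, so their sum has $L^2$ norm at most $N^{1/6+o(1)}$. The decomposition (15) telescopes at $(\theta^\star,\theta^\star)$. Thus
$$\sum D_{k+1}\approx\sum D_{k+1}^\star\approx\sum H(\theta^\star,\theta^\star,X_{k+1}).$$

Summing (15) now gives $A\sum(w_k-\theta^\star)\approx\sum H(\theta^\star,\theta^\star,X_{k+1})$. The errors from all epochs up to time $n$ add up to at most $n^{1/3+o(1)}$. Multiplying by $A^{-1}/n$ proves (7). ∎

## Appendix C. Detailed Proofs for Section 4

**Proof of Theorem 3.** Choose a closed ball of radius $\epsilon_0$ inside $\mathcal K_\pi$, and let $\theta^\circ$ be its center. Set

$$
r(x)=\phi(x)^\top\theta^\circ-\gamma\,\pi(x)^\top\theta^\circ ,
$$

so that $H(\theta^\circ,\theta^\circ,\cdot)=0$. By (14) and induction, $\|w_i-\theta^\circ\|\le3^i\epsilon$ on every sample path. Hence $\bar\theta_i\in\mathcal K_\pi$ for all $i\le k$. In prediction this holds for any $\epsilon$.

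The sample $X_{i+1}$ is independent of $\mathcal F_i$, and $C=\mu I$. The mean errors $\delta_i=\mathbb Ew_i-\theta^\circ$ therefore satisfy

$$
\delta_{i+1}=(1-\mu\alpha_i)\delta_i+\mu\alpha_iM_\pi\sum_{l\le i}\omega_{i,l}\,\delta_l,\qquad i<k. \tag{20}
$$

It follows that $\delta_k=p_k(M_\pi)\delta_0=p_k(\lambda)\delta_0$, and $p_k(\lambda)\ge p_k(1)=1$.

If $p_k(\lambda')\to0$ for some $\lambda'\in(0,1)$, then each fixed coefficient of $p_k$ tends to zero. The coefficients sum to one, so $\liminf_kp_k(\lambda)\ge\lambda^n$ for every $n$. ∎

**Proof of Corollary 1.** With discount $s\gamma$, the projected Bellman equation is $\theta-sF_0(\theta)=b$. Lemma 1 therefore gives $1\Rightarrow2$.

Conversely, let $M_\pi v=\lambda v$ with $\pi\in\Pi$, $\lambda\ge1$ and $v\ne0$. Take $s=1/\lambda$, an interior point $\theta^\circ$ of $\mathcal K_\pi$, and the reward $r=\phi^\top(I-sM_\pi)\theta^\circ$. Then $\theta^\circ+\epsilon v$ is a solution for all small $\epsilon$. This proves $2\Rightarrow1$.

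Theorem 2 gives $1\Rightarrow4$, and $4\Rightarrow3$ is immediate.

Finally, suppose that A2 fails. Take a whitened basis, i.i.d. samples and the reward of Theorem 3, and suppose that some scheme stabilizes this instance. Started at $\theta^\circ$, the iterates never move. This forces $\theta^\star=\theta^\circ$ and $\sigma=0$. Theorem 3 then gives $\rho_k\ge1$ for every $k$, a contradiction. Hence $3\Rightarrow1$. ∎

**Proof of Theorem 4.** Identify $\mathbb R^2$ with $\mathbb C$, and let $M$ be multiplication by $\lambda\notin[1,\infty)$. Fix $\ell\ge\max\{1,|\lambda|\}$. Draw $i$ uniformly from $\{1,2\}$ and take

$$
\gamma=\tfrac12,\qquad r=0,\qquad\phi(i)=\frac{\mathbf e_i}{2\ell},\qquad\Psi(i)=\Big\{\frac{M^\top \mathbf e_i}{\ell}\Big\},
$$

where $\mathbf e_1,\mathbf e_2$ is the standard basis. This problem has $C=I/(8\ell^2)$, projected transition matrix $M$ and solution $\theta^\star=0$. By (20), $\mathbb Ew_k=p_k(\lambda)w_0$. Its resolvent bound is

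$$
\Lambda=\max_{s\in[0,1]}\frac{|\lambda|}{|1-s\lambda|},\qquad\text{so}\qquad\Lambda\le\frac1{|\operatorname{Im}(1/\lambda)|}\ \text{ for nonreal }\lambda. \tag{21}
$$

*(a)* Take $\ell=3$ and $\delta=5/\Lambda_0\le1$. Consider the rectangle

$$
1-\delta\le\operatorname{Re}\lambda\le2,\qquad|\operatorname{Im}\lambda|\le\delta ,
$$

on which $|\lambda|^2\le5$. On its horizontal sides, $|\operatorname{Im}(1/\lambda)|\ge\delta/5$. On its left side, $|1-s\lambda|\ge\delta$ for all $s\in[0,1]$. By (21), every $\lambda$ on these three sides gives $\Lambda\le\Lambda_0$.

Suppose that $|p_k|\le1/2$ on all three sides. The harmonic function $h(\lambda)=\operatorname{Re}\,e^{(\lambda-2)/\delta}$ is nonnegative on the rectangle. On the right side, $h\ge\cos1>1/2$ and $|2p_k|\le3^{k+1}$. Thus

$$
\log|2p_k|\le2(k+1)(\log3)\,h
$$

on the whole boundary. Since $\log|2p_k|$ is subharmonic, the inequality also holds inside. At $\lambda=1$ it reads $\log2\le2(k+1)(\log3)e^{-1/\delta}$. This gives $k+1>0.3\,e^{\Lambda_0/5}$, contrary to the hypothesis.

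*(b)* Take $\ell=\Lambda_0$, and suppose that $p_k(\lambda)$ is bounded in $k$ for every $\lambda$ with $\Lambda\le\Lambda_0$. Let $\alpha$ be the step size, $\beta_1,\dots,\beta_K$ the rates, and $\omega_0,\dots,\omega_K$ the weights, where $\omega_0$ is the weight of $w_k$. Define

$$
E_\beta(z)=\frac{\beta z}{1-(1-\beta)z},\qquad f(z)=E_{\mu\alpha}(z)\Big(\omega_0+\sum_{j=1}^K\omega_jE_{\beta_j}(z)\Big)=\sum_{n\ge1}f_nz^n .
$$

The function $f$ is rational of degree at most $K+1$. It has no pole in the closed unit disc, and $f(1)=1$. By (13), the series $G(z)=\sum_k(p_k(\lambda)-1)z^k$ satisfies

$$
\big(1-\lambda f(z)\big)\,G(z)=\frac{(\lambda-1)E_{\mu\alpha}(z)}{1-z}.
$$

If $\Lambda\le\Lambda_0$, this identity holds on the open unit disc, and its right side vanishes only at $z=0$. So $f$ does not take the value $1/\lambda$ in the disc. By (21), it follows that $|\operatorname{Im}f|\le1/\Lambda_0$ on the closed disc.

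We finish with a Hankel-matrix estimate of the kind used in model reduction (Glover, 1984). Consider the matrices $(f_{i+j+1})_{i,j\ge0}$ and $(f_{i+j+2})_{i,j\ge0}$.

The sequence $(f_n)_{n\ge1}$ obeys a linear recurrence of order at most $K+1$, so both matrices have rank at most $K+1$. For $n\ge1$, $f_n$ is the $n$-th Fourier coefficient of $f-\bar f$ on the unit circle. Both matrices therefore have operator norm at most $\sup|f-\bar f|\le2/\Lambda_0$.

Their traces add up to $\sum_nf_n=1$, and a trace is at most the rank times the norm. Hence $1\le4(K+1)/\Lambda_0$, contrary to the hypothesis. ∎

## Appendix D. Auxiliary Lemma

**Lemma 2.** *Let $W$ and $D$ be random vectors in $L^4$ with $\mathbb E[D\mid W]=0$. Then*

$$
\|W+D\|_{L^4}^2\le\|W\|_{L^4}^2+4\|D\|_{L^4}^2 .
$$

**Proof.** Expand $(\|W\|^2+2\langle W,D\rangle+\|D\|^2)^2$. The term $4\|W\|^2\langle W,D\rangle$ has mean zero. Using $|\langle W,D\rangle|\le\|W\|\|D\|$ and $4\|W\|\|D\|^3\le2\|W\|^2\|D\|^2+2\|D\|^4$, we get

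$$
\mathbb E\|W+D\|^4\le\mathbb E\|W\|^4+8\,\mathbb E\big[\|W\|^2\|D\|^2\big]+3\,\mathbb E\|D\|^4 .
$$

By the Cauchy–Schwarz inequality, the right side is at most $(\|W\|_{L^4}^2+4\|D\|_{L^4}^2)^2$. ∎
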